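# Playing a Network Bandit Optimally Takes One Trit per Arm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the network bandit problem, a player walks on a directed graph of $N$ arms, pays a known cost on each edge, and is compared with an oracle that knows the mean rewards. Jones asked how much information the player needs to match the oracle. We determine the worst-case answer to leading order, when the information is a message written with knowledge of the network, the starting arm and the horizon. On every network and for every horizon $T$, a message of $N\log_2 3+O(\log^8N)$ bits gives zero regret. The leading constant drops to $1$ for inertial or symmetric networks, and to $\frac13\log_2 3$ for networks with self-loops and no costs. Each constant is optimal. With any smaller constant, for large $N$ and all $T\ge 11N$, some network of the class forces regret $\Omega(N)$, even with noiseless rewards. For general networks there is a second threshold: $N$ bits keep the regret below $4N$, while $(1-\delta)N$ bits can leave regret $\Omega_\delta(\sqrt{NT})$.

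## 1 Preliminaries

We use the model of Jones [1]. A *network* is a strongly connected directed graph $G=(V,E)$ on $N\ge2$ nodes, with a self-loop at every node and a known cost $w_{u,v}\in[0,1]$ on each edge. Node $v$ is an arm with an unknown reward distribution $X_v$ on $[0,1]$, of mean $\bar X_v$.

The player starts at a node $s$. In each of $T$ steps it moves along an edge, pays its cost, and receives and observes an independent sample of the arm it reaches. The expected reward of a walk $W=(v_0,\dots,v_k)$ is
$$R(W)=\sum_{i=1}^k\big(\bar X_{v_i}-w_{v_{i-1},v_i}\big).$$
An *optimal walk* maximizes $R$ over the walks from $s$ with $T$ edges, and $R^*$ is its reward. The *regret* of a player who produces the walk $W$ is $R^*-\mathbb E[R(W)]$.

Besides the class of all networks, which we call *general*, we consider three subclasses. A network is

- *cost-free* if every cost is $0$;
- *inertial* if $w_{u,v}\ge w_{v,v}$ for every edge $(u,v)$, which is the inertial play assumption of [1];
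- *symmetric* if the reverse of every edge is an edge of the same cost.

A *policy with $b$ bits* consists of an encoder and a player. Both know $(G,w,s,T)$, and they may share random bits. The encoder also knows the arm distributions, and before play it sends one of at most $2^b$ messages. The player may use the message and all rewards observed so far.

**Problem 1** *For each class of networks, how many bits does a policy need in order to have zero regret, or small regret, for all arm distributions?*

**Notation:** Logarithms are to base 2, and $h$ is the binary entropy function. The length $|W|$ of a walk is its number of edges. Its *interior visits* are $v_1,\dots,v_{k-1}$. Subwalks are contiguous. A *path* is a walk with no repeated node, possibly of length $0$. A *cycle* is a closed walk of positive length with no other repetition, so a self-loop is a cycle.

## 2 Overview

In the ordinary multi-armed bandit, the index of the best arm is enough for optimal play, and it takes $\log N$ bits. Section 4.1 of [1] observes that on a network even the full ranking of the means is not enough, and asks how much information is. The two lemmas offered there are left unfinished. We show that the answer is $\kappa N+o(N)$ bits in the worst case, with $\kappa$ as follows.

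| Class | cost-free | inertial | symmetric | general |
|---|---|---|---|---|
| $\kappa$ | $\frac13\log3\approx0.53$ | $1$ | $1$ | $\log3\approx1.58$ |

Theorem 1 gives zero regret with $\kappa N+O(\log^8N)$ bits. Theorem 2 shows that for fixed $\delta>0$, large $N$ and $T\ge11N$, a policy with $(\kappa-\delta)N$ bits cannot even guarantee regret $o(N)$. Theorem 3 shows that on general networks the threshold for regret independent of $T$ is one bit per arm.

The main difficulty is to show that no network is harder than our examples. Under inertia the oracle follows a path and then stays at its last node. Without inertia it may combine many overlapping cycles to use up exactly $T$ steps, and its visit counts may take many different values. Claim 1 shows that some optimal walk is nevertheless assembled from polylogarithmically many distinct fragments, with no arm in the interior of more than two. The message says, for each arm, whether that number is $0$, $1$ or $2$.

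### 2.1 Examples

**A One-Way Trip** A robot drives to a distant site and works there until time runs out. Each stop on the way is worth a detour if its reward exceeds a known toll. The robot must decide before seeing the reward, so it needs one bit per stop.

**A Round Trip** Now the site is uphill, and driving down is so cheap that the robot should spend its last steps descending. Detours also cost less on the way down. A stop may be worth visiting never, only on the descent, or both times. The robot needs one ternary digit, or *trit*, per stop.

**A Patrol** If waiting is expensive, the robot circles a ring and chooses which stops to include. A wrong choice is paid for on every lap, so missing bits cause regret that grows with $T$.

**Remarks** The closest earlier bound we know is due to Kuo [2], who counts optimal walks of fixed length when all edge weights vary. He splits such a walk into a repeated cycle and a prefix and suffix of total length $O(N^2)$, and obtains $2^{O(N^2\log N)}$ possibilities. In our setting only the node weights are unknown, and sending the visit counts of his decomposition gives $O(N\log N)$ bits. We know of no earlier $O(N)$ bound. Regret on undirected cost-free networks, without a message, is studied in [3]. Trade-offs between outside information and regret, without a network, are studied in [4].

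Several ingredients come from earlier work. The subset-sum argument in Lemma 1 is that of Eisenbrand and Shmonin [5]. Amarilli, Groz and Wein [6] use length differences of detours to split walks of prescribed length modulo $q$ into $O(\log q)$ segments, and they describe the reversed overlaps that appear in our round trip. Bodwin [7] observed that three consistently chosen shortest paths can enter a common node by three different edges at most once. Claim 1 adapts his argument to walks of exact length, whose subpaths need not be consistent, using the labeling proof of the Erdős–Szekeres theorem. Lemma 4 is a form of the string guessing method [8], and the count $3^{N/3}$ follows the pattern of Moon and Moser [9].

## 3 Solution Space

Fix the network, the means, $s$ and $T$, and let $t$ be the last node of some optimal walk. Let $\chi(W)$ be the vector that counts how often $W$ uses each edge. Let $\mathcal X$ be the set of these vectors over all walks from $s$ to $t$ of length $T$.

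We treat general and symmetric networks together. In the *symmetric case* we identify each edge with its reverse, in $\chi$ and everywhere else in this section. In both cases $R$ is an affine function on $\mathcal X$. In the symmetric case this is because
$$R(v_0,\dots,v_k)=\sum_{i=1}^k\Big(\frac{\bar X_{v_{i-1}}+\bar X_{v_i}}2-w_{v_{i-1},v_i}\Big)+\frac{\bar X_{v_k}-\bar X_{v_0}}2.\tag{1}$$
So $R$ is maximized at a vertex $x$ of the convex hull of $\mathcal X$. We fix this $x$. Being a vertex, it satisfies
$$x+z\in\mathcal X\ \text{ and }\ x-z\in\mathcal X\quad\Longrightarrow\quad z=0.\tag{2}$$

### 3.1 Oracle Solutions with Few Cycles

**Lemma 1** *There is an optimal walk with $\chi(W)=x$ of the form*
$$W=P_0\,C_1^{m_1}\,P_1\cdots C_k^{m_k}\,P_k,$$
*where the $P_i$ are paths, the $C_i$ are cycles, each $m_i\ge1$, and $k\le2\log N+1$. At most one $m_i$ is $N$ or larger.*

**Proof** Consider expressions $x=\chi(Q)+\sum_{i=1}^km_i\chi(C_i)$, where $Q$ is a walk from $s$ to $t$, each $C_i$ is a cycle sharing a node with $Q$, and each $m_i$ is a positive integer. One exists with $k=0$. Choose one with $|Q|$ minimum, and subject to that with $k$ minimum. Each cycle can be inserted directly into $Q$. Hence replacing the $m_i$ by any nonnegative integers that preserve the total length gives another member of $\mathcal X$.

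Suppose two different subsets of the cycles have the same total length. Removing their intersection leaves disjoint nonempty sets $I,J$ with this property. Put $z=\sum_{I}\chi(C_i)-\sum_J\chi(C_j)$. Then $x\pm z\in\mathcal X$, so $z=0$ by (2). We may therefore add $\min_Jm_j$ to the multiplicities in $I$ and subtract it from those in $J$. This lowers $k$, a contradiction.

Thus all subset sums of the lengths are distinct. In particular the lengths are distinct, so $k\le N$ and $2^k\le kN+1\le2N^2$.

Cycles of different lengths have different node sets. So for $i\ne j$ the vector $z=|C_j|\chi(C_i)-|C_i|\chi(C_j)$ is nonzero. If $m_i,m_j\ge N$, then $x\pm z\in\mathcal X$, contradicting (2).

Finally, for each $C_i$ mark a position at which $Q$ meets it. Cut $Q$ at the marks into $k+1$ parts, some possibly of length $0$. If a part repeats a node, it has a cycle as a subwalk. Delete that cycle from $Q$ and add it to the list of cycles. The part keeps its first and last nodes, so every listed cycle still meets $Q$. This contradicts the minimality of $|Q|$. Hence all parts are paths, and inserting the cycles at the marks gives $W$. ■

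### 3.2 Overlaps Within an Oracle Solution

The *pieces* of $W$ are the $2k+1$ paths consisting of $P_0,\dots,P_k$ and of each $C_i$ with its first edge removed. Fix the occurrence of each piece in the displayed form of $W$, using the first copy of each cycle. These occurrences use disjoint sets of time steps.

A *run* of two pieces $A,B$ is a connected component of the graph formed by their common nodes and common edges. A run is a subpath of both pieces, and may be a single node. Put $\lambda=\lfloor\log N\rfloor+2$.

**Lemma 2** *Let $u_0,\dots,u_p$ lie in different runs of two pieces $A,B$. Suppose they appear in this order on $A$, and in the same order on $B$. Then $p+1\le\lambda$. In the symmetric case this also holds if they appear in the reverse order on $B$.*

**Proof** Let $A_i$ and $B_i$ be the subpaths of $A$ and $B$ between $u_{i-1}$ and $u_i$. Put $z_i=\chi(A_i)-\chi(B_i)$ and $d_i=|A_i|-|B_i|$.

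Since $u_{i-1}$ and $u_i$ lie in different runs, some edge of $A_i$ is not on $B$. Since $A$ is a path, this edge is on no other $A_j$. Hence $z_1,\dots,z_p$ are linearly independent.

Suppose two subsets of the $d_i$ have equal sums. Then $\sum_i\eta_id_i=0$ for some nonzero $\eta\in\{-1,0,1\}^p$. In $W$, replace $B_i$ by a copy of $A_i$ when $\eta_i=1$, and replace $A_i$ by a copy of $B_i$ when $\eta_i=-1$. In the reverse-order case use reversed copies. The result is a walk from $s$ to $t$ of length $T$, with edge counts $x+\sum_i\eta_iz_i$. The same holds for $-\eta$. By (2) we get $\sum_i\eta_iz_i=0$, which contradicts independence.

The $2^p$ subset sums are therefore distinct integers in an interval of length $\sum_i|d_i|\le2N-2$. So $2^p<2N$. ■

Let $Z$ be a set of nodes that contains the ends of all pieces. Cutting $W$ at every visit to $Z$ divides it into *fragments*. Each fragment is a subpath of a piece or the first edge of some $C_i$, and has no interior node in $Z$. Two fragments count as the same if they are the same sequence of nodes. In the symmetric case we also identify a fragment with its reverse.

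**Claim 1** *There is such a set $Z$ of size $O(\log^6N)$ for which every node is interior to at most two distinct fragments. In the symmetric case, every node is interior to at most one.*

**Proof** Start with the $O(\log N)$ ends of pieces. We will add ends of runs, and use the following observation. Suppose both ends of a run of $A,B$ are in $Z$, and $v\notin Z$ lies on that run. Then the fragments of $A$ and $B$ through $v$ both lie inside the run, so they are the same fragment.

Take three pieces $A,B,C$. Among the nodes common to all three, choose a maximal set $U$ such that no two of its nodes lie in one run of $A,B$, of $A,C$, or of $B,C$.

We bound $|U|$. For $u\in U$, let $r_{AB}(u)$ be the largest size of a sequence in $U$ that ends at $u$ and is increasing along both $A$ and $B$. Define $r_{AC}$ and $r_{BC}$ in the same way. By Lemma 2 these numbers lie in $\{1,\dots,\lambda\}$. Any two nodes of $U$ appear in the same order on at least two of the three pieces, and then their numbers for that pair differ. So the triples $(r_{AB},r_{AC},r_{BC})$ are distinct, and $|U|\le\lambda^3$.

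For each node of $U$, add to $Z$ the ends of the three runs through it. By maximality, every node common to $A,B,C$ lies on one of these runs. If such a node is outside $Z$, two of the three fragments through it are therefore the same.

Do this for all $O(\log^3N)$ triples of pieces, so that $|Z|=O(\log^6N)$. A piece has at most one fragment through any $v\notin Z$. Three distinct fragments through $v$ would thus come from three different pieces, which we have excluded.

In the symmetric case, take two pieces $A,B$ and one node from each of their runs. Order these nodes along $A$. Label each with the largest sizes of an increasing and of a decreasing subsequence, with respect to $B$, that ends at it. The labels are distinct, so Lemma 2 gives at most $\lambda^2$ runs. Add to $Z$ the ends of all runs of all pairs, which is $O(\log^4N)$ nodes. By the observation, all fragments through a node outside $Z$ are the same. ■

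### 3.3 Inertial Oracle Solutions

The first part of the next claim is contained in the proof of Claim 2 of [1].

**Claim 2** *On an inertial network, some optimal walk follows a path $P=(u_0,\dots,u_p)$ and then stays at $u_p$. On a cost-free network we may also assume that $(u_i,u_j)\notin E$ whenever $j\ge i+2$.*

**Proof** Take an optimal walk. Among the nodes it plays, let $v$ maximize $\bar X_v-w_{v,v}$. By inertia, no step of the walk earns more than the loop at $v$. Choose a path $P$ from $s$ to $v$ that uses only edges of the walk, and replace all other steps by loops at $v$. The reward does not decrease.

On a cost-free network, let $P$ instead be a shortest path from $s$ to $v$ in the subgraph induced by the nodes of the walk. It has no forward shortcut. It plays distinct nodes, each of which the original walk played, so the same comparison applies. ■

## 4 Policy Design

Writing down the nodes of the fragments in order would take too many bits. The encoder instead sends only their ends and lengths, and the number of fragments through each arm. The player uses the known costs to rebuild equally good fragments.

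**Notation** A walk is *tight* if it has maximum reward among walks with the same first node, last node and length. Every subwalk of an optimal walk is tight. In a symmetric network, (1) shows that the reverse of a tight walk is tight.

Let $H_\tau$ be the layered graph with nodes $(v,i)$ for $0\le i\le\tau$, and with an edge from $(u,i-1)$ to $(v,i)$ of cost $w_{u,v}$ for each $(u,v)\in E$. This is essentially the horizon DAG of [1, Section 8.2]. Given triples $(s_j,t_j,\tau_j)$ with $\tau_j\ge1$ and a vector $y\in\mathbb Z^V$, consider the following linear program.

> **(LP)** For each $j$, choose a unit flow $f_j$ from $(s_j,0)$ to $(t_j,\tau_j)$ in $H_{\tau_j}$. For each $v$, the flow through the nodes $(v,i)$, summed over all $j$ and all $0<i<\tau_j$, must equal $y_v$. Minimize the total cost of the flows.

**Algorithm 1** TritWalk

> //ENCODER
>
> 1. Take $W$ from Lemma 1 and $Z$ from Claim 1. Let $F_1,\dots,F_K$ be the distinct fragments.
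> 2. Send the first node $s_j$, last node $t_j$ and length $\tau_j$ of each $F_j$.
> 3. For each $P_i$ and $C_i$, send the indices of its fragments in order, with their directions in the symmetric case.
> 4. Send the $m_i$, leaving a largest one blank.
> 5. For each $v$, send the number $y_v$ of the $F_j$ that have $v$ as an interior node.
>
> //PLAYER
>
> 6. Recover the blank multiplicity from $T$.
> 7. Solve (LP). Let $F_j'$ be the walk in $G$ given by any source-to-sink path in the support of $f_j$.
> 8. Play $W$ with each $F_j$ replaced by $F_j'$.

### 4.1 Regret of TritWalk

**Theorem 1** *Let $\kappa$ be the constant of one of the four classes. For every network in the class, every starting node and every horizon, there is a deterministic policy with $\kappa N+O(\log^8N)$ bits that has zero regret for all arm distributions. For the inertial and cost-free classes the error term is $O(\log N)$.*

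*The player ignores the observed rewards. If the costs are rational, it computes a description of its walk in time polynomial in the size of the network and $\log T$.*

The proof rests on the fact that rewards depend on the unknown means only through visit counts.

**Lemma 3** *Suppose there are tight walks $F_j$ from $s_j$ to $t_j$ of length $\tau_j$ whose interior visits add up to $y$. Then in any optimal solution of (LP), every source-to-sink path in the support of $f_j$ gives a tight walk.*

**Proof** A unit flow in an acyclic graph is a convex combination of source-to-sink paths. The combination can be chosen to give positive weight to any prescribed path in the support. Let $R(f_j)$ be the average reward of the corresponding walks. Since $F_j$ is tight, each of them has reward at most $R(F_j)$.

Every feasible solution satisfies
$$\sum_jR(f_j)=\sum_vy_v\bar X_v+\sum_j\bar X_{t_j}-\sum_j\operatorname{cost}(f_j).$$
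The first two terms do not depend on the solution, and the $F_j$ form a feasible solution. So an optimal solution has $\sum_jR(f_j)\ge\sum_jR(F_j)$. Hence every walk of positive weight in $f_j$ has reward exactly $R(F_j)$. ■

**Proof of Theorem 1** For general and symmetric networks use TritWalk. The fragments are tight, so by Lemma 3 the $F_j'$ are tight too. Each replacement in step 8 preserves ends, length and reward. The player's walk is therefore optimal.

There are $O(\log N)$ paths and cycles, each made of at most $|Z|$ fragments. Fragment lengths and the transmitted $m_i$ are at most $N$. So steps 2–4 send $O(\log^7N)$ integers of $O(\log N)$ bits each. By Claim 1, step 5 sends an element of $\{0,1,2\}^V$, or of $\{0,1\}^V$ in the symmetric case. The linear program has polynomial size.

For an inertial network, take $P$ from Claim 2. Send its last node, its length and its set of interior nodes, using at most $N+2\log N$ bits. If $|P|\ge1$, the player applies Lemma 3 to this single walk. It then stays at the last node.

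For a cost-free network, let $D_i$ be the set of out-neighbors of $u_i$ that are not out-neighbors of any of $u_0,\dots,u_{i-1}$. By Claim 2, $u_{i+1}\in D_i$. The $D_i$ are disjoint, and $d\le3^{d/3}$ for every positive integer $d$, so $\prod_{i<p}|D_i|\le3^{N/3}$. Let $c_i\in\{0,\dots,|D_i|-1\}$ be the position of $u_{i+1}$ in $D_i$. Send $p$ and the integer
$$c_0+|D_0|\big(c_1+|D_1|(c_2+\cdots)\big)<\prod_{i<p}|D_i|.$$
The player recovers $u_1,u_2,\dots$ by successive divisions. There are at most $N3^{N/3}$ messages. ■

**Comments** A ranking of the arms takes about $N\log N$ bits and does not determine an optimal walk. Theorem 1 shows that for large $N$ a much shorter message does.

The encoder must be told the horizon. Take two arms with rewards $0$ and $\Delta$, free loops, and cost $1$ to leave the starting arm, whose reward is $0$. The oracle leaves at once if $T\Delta>1$ and stays if $T\Delta<1$. No finite set of messages specifies this decision for all $T$ and all $\Delta$.

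## 5 Information Required by the Player

The lower bounds apply to players who learn from their observations, and they hold without noise.

**Theorem 2** *Fix one of the four classes, with constant $\kappa$, and fix $0<\delta<\kappa$. There is $c>0$ such that for all sufficiently large $N$, some network of the class with $N$ arms and some starting node have the following property. For every $T\ge11N$, every policy with $(\kappa-\delta)N$ bits has regret at least $cN$ for some deterministic rewards.*

Section 4.1 of [1] measures a player by the ratio $\alpha$ of its reward to the oracle's. When costs are present, the best guaranteed ratio falls from $1$ to below $0$ across the threshold.

**Corollary 1** *For the inertial, symmetric and general classes, the rewards in Theorem 2 can be chosen so that $R^*>0$ while the player's expected reward is negative.*

We also obtain a count of oracle solutions.

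**Corollary 2** *For every network, starting node and horizon, some list of $3^N2^{O(\log^8N)}$ walks contains an optimal walk for every choice of means. For $N\ge3$ and $T\ge11N$, there are a network and a starting node for which every such list has at least $3^{N-2}$ walks.*

### 5.1 Walks as Guesses

A *guessing family with penalty $\epsilon$* consists of a network, disjoint sets $V_1,\dots,V_m\subseteq V\setminus\{s\}$, and deterministic rewards indexed by $\sigma\in\{0,\dots,a-1\}^m$, where $a\in\{2,3\}$. We require three properties.

1. The rewards in $V_i$ depend only on $\sigma_i$. All other rewards are fixed.
2. Each walk $W$ from $s$ of length $T$ determines guesses $g_i(W)$. If $W$ visits $V_i$, then $g_i(W)$ depends only on $W$ up to and including its first visit to $V_i$.
3. For all $\sigma$ and $W$, we have $R^*-R(W)\ge\epsilon\,|\{i:g_i(W)\ne\sigma_i\}|$.

**Lemma 4** *Let $\Sigma$ be a set of indices of a guessing family, and let $0<\gamma\le\frac12$. If*
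$$2^{\,b+m(h(\gamma)+\gamma\log3)}\le|\Sigma|/2,$$
*then every policy with $b$ bits has regret at least $\epsilon\gamma m/2$ for some $\sigma\in\Sigma$.*

**Proof** Fix the random bits of the policy. For each $\sigma$, list the pairs $(i,\sigma_i)$ for which the player's guess is wrong.

The message and this list determine $\sigma$. To see this, simulate the player. When it first enters $V_i$, its guess $g_i$ is known. Either $i$ is on the list or $\sigma_i=g_i$, so we know $\sigma_i$ and can supply the rewards in $V_i$ from then on. When the walk ends, the same rule gives the coordinates of the unvisited sets.

There are at most $2^{mh(\gamma)}3^{\gamma m}$ lists with at most $\gamma m$ entries. So the player makes more than $\gamma m$ wrong guesses for at least half of $\Sigma$. Now use property 3 and average over $\Sigma$ and the random bits. ■

### 5.2 Three Hard Networks

The first two constructions use the same graph. Fix an integer $q\ge2$, and put $n=N-1$ and $\epsilon=1/(12q+3)$. Let $V=\{0,\dots,n\}$ and $s=0$, with an edge $(u,v)$ whenever $|u-v|\le q$. Call $n$ and the multiples of $q$ *hubs*. Each other node forms its own set $V_i$, so $m\ge(1-1/q)N-2$. Throughout, $T\ge11N$.

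**The Round Trip** Take $a=3$, and put $\sigma_v=2$ at hubs. Let $\bar X_v=\epsilon(q+2\sigma_v)$ and $w_{u,v}=\epsilon(q+\ell_{u,v})$, where
$$\ell_{u,v}=\begin{cases}11(v-u)+3&u<v,\\ 1-(u-v)&u>v,\\ 5&u=v\ne n,\\ 4&u=v=n.\end{cases}$$
All rewards and costs lie in $[0,1]$. Let $g_v(W)=0$ if $W$ never visits $v$. Otherwise let $g_v(W)=1$ if $W$ visits $n$ before its first visit to $v$, and $g_v(W)=2$ if it does not.

**Claim 3** *The round trip is a guessing family with penalty $\epsilon$. Moreover $R^*=-\epsilon\Lambda(\sigma)$ for an integer $\Lambda(\sigma)\in[0,10N]$.*

**Proof** Properties 1 and 2 are immediate. A step from $u$ to $v$ has reward $-\epsilon(\ell_{u,v}-2\sigma_v)$. For $u\ne v$ we can write $\ell_{u,v}=5|u-v|+6(v-u)+\theta$, where $\theta=3$ for an upward step and $\theta=1$ for a downward step. The terms $6(v-u)$ add up to $6v_T$, where $v_T$ is the last node. Hence $-R(W)/\epsilon$ is the sum of the following charges to nodes.

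- A step charges $5$ to each node strictly between its ends.
- An upward step charges $8-2\sigma_v$ to the node $v$ where it lands. A downward step charges $6-2\sigma_v$.
- A loop at $v\ne n$ charges $5-2\sigma_v$ to $v$. A loop at $n$ charges nothing.
- At the end, each node below $v_T$ is charged $6$.

Every charge is a positive integer.

Let $W^\circ$ climb through the nodes with $\sigma_v=2$, wait at $n$, and descend through the nodes with $\sigma_v\ge1$, reaching $0$ at time $T$. It visits all hubs in both directions, so it is a walk in $G$. It charges $4$ to $n$ and $2$ to $0$. To every other $v$ it charges $\mathrm{up}(v)+\mathrm{down}(v)$, where
$$\mathrm{up}(v)=\min(5,\,8-2\sigma_v),\qquad\mathrm{down}(v)=\min(5,\,6-2\sigma_v).$$
By parity, neither minimum is a tie. Let $\Lambda(\sigma)\le10N$ be the total charge of $W^\circ$.

Now take any walk $W$. If it never reaches $n$, each step charges at least $1$. The total is then at least $T\ge\Lambda(\sigma)+m$.

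Suppose $W$ reaches $n$. Then $n$ is charged at least $4$. Node $0$ is charged at least $2$, either by a downward step or by the final charge. Fix $0<v<n$.

- The first step that reaches $[v,n]$ is upward, and charges $v$ at least $\mathrm{up}(v)$.
- If $v_T\le v$, consider the first step that reaches $[0,v]$ after the first visit to $n$. It is downward, and charges $v$ at least $\mathrm{down}(v)$.
- If $v_T>v$, the final charge to $v$ is $6\ge\mathrm{down}(v)+1$.

So $v$ is charged at least $\mathrm{up}(v)+\mathrm{down}(v)$. Equality requires that these two steps exist, that nothing else charges $v$, and that each lands on $v$ exactly when $W^\circ$ does in that direction. For a node $v$ that is not a hub, this gives $g_v(W)=\sigma_v$.

Thus the total charge is at least $\Lambda(\sigma)$ plus the number of wrong guesses. So $W^\circ$ is optimal and property 3 holds. ■

**The One-Way Trip** Take $a=2$, and put $\sigma_v=1$ at hubs. Let $\bar X_v=2\epsilon\sigma_v$ and $w_{u,v}=\epsilon(5|u-v|+1)$ for $u\ne v$. The loop at $n$ costs $2\epsilon$, and all other loops cost $5\epsilon$. This network is both inertial and symmetric. Let $g_v(W)=1$ if $W$ visits $v$, and $g_v(W)=0$ otherwise.

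**Claim 4** *The conclusions of Claim 3 hold for the one-way trip.*

**Proof** Again write $-R(W)/\epsilon$ as a sum of positive integer charges. A step between different nodes charges $5$ to each node it passes over, and $6-2\sigma_v$ to the node $v$ where it lands. A loop at $v\ne n$ charges $5-2\sigma_v$ to $v$.

Consider the walk that climbs through the nodes with $\sigma_v=1$ and stays at $n$. It charges $\min(5,6-2\sigma_v)$ to each $v>0$. Let $\Lambda(\sigma)\le5N$ be the total.

A walk that misses $n$ has total charge at least $T\ge\Lambda(\sigma)+m$. A walk that reaches $n$ charges each $v>0$ at least $\min(5,6-2\sigma_v)$. Equality requires that just one step charges $v$, and that this step lands on $v$ exactly when $\sigma_v=1$. So each wrong guess adds at least $1$. ■

**The Layered Network** Take $a=3$ and $m=\lfloor(N-2)/3\rfloor$. Form layers $\{s\},V_1,\dots,V_m,\{t\}$ with $|V_i|=3$. Join consecutive layers completely, in both directions. Join any leftover nodes to $s$ in both directions, and add all loops. All costs are $0$. Node $t$ has reward $1$, the node of $V_i$ selected by $\sigma_i$ has reward $\frac12$, and all other nodes have reward $0$. Let $g_i(W)$ be the index of the first node of $V_i$ that $W$ visits, or $0$ if there is none.

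**Claim 5** *The layered network is a guessing family with penalty $\frac12$.*

**Proof** Charge $1-\bar X_v$ for each play of $v$. Going to $t$ through the selected nodes and staying there is charged $m/2$. Any walk that reaches $t$ is charged at least $\frac12$ in every $V_i$, and at least $1$ when its guess is wrong. Any other walk is charged at least $T/2\ge m$. ■

In all three networks the oracle plays the loop that has the best reward per step among closed walks. So the instances are non-degenerate, with stationary limiting solutions, in the sense of [1, Section 4].

### 5.3 Regret With Too Few Bits

**Proof of Theorem 2** Use the round trip for the general class, the one-way trip for the inertial and symmetric classes, and the layered network for the cost-free class. For a large enough constant $q$ and all large $N$, we have $m\log a\ge(\kappa-\delta/3)N$ and $m\ge N/4$. Choose $\gamma\in(0,\frac12]$ with $h(\gamma)+\gamma\log3\le\delta/3$. For $b\le(\kappa-\delta)N$,
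$$2^{\,b+m(h(\gamma)+\gamma\log3)}\le a^m2^{-\delta N/3}.$$
For large $N$, Lemma 4 therefore applies to every $\Sigma$ with $|\Sigma|\ge a^m/(10N+1)$. It gives regret at least $cN$, where $c$ is the penalty times $\gamma/8$. ■

**Proof of Corollary 1** Let $\Sigma$ be the set of indices on which $\Lambda(\sigma)$ takes its most frequent value $\Lambda$. Then $|\Sigma|\ge a^m/(10N+1)$. Add $\epsilon(\Lambda+1)/T\le\epsilon$ to every reward. The rewards stay in $[0,1]$, and differences between walks are unchanged. Now $R^*=\epsilon$ throughout $\Sigma$, while for some $\sigma\in\Sigma$ the player's expected reward is at most $\epsilon-cN$. This is negative for large $N$. ■

**Proof of Corollary 2** For the upper bound, list the walks that TritWalk plays on its possible messages. For the lower bound, take the round trip with $q=n$, so that $m=N-2$. By property 3, an optimal walk for $\sigma$ has $g(W)=\sigma$. So no walk is optimal for two of the $3^{N-2}$ indices. ■

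## 6 Regret Independent of the Horizon

On an inertial network the best cycle can be taken to be a loop [1, Claim 1], so $\log N$ bits already give regret independent of $T$. On general networks the threshold is one bit per arm.

**Theorem 3** *(i) For every network, starting node and horizon, some policy with $N$ bits has regret less than $4N$ for all arm distributions.*

*(ii) For $0<\delta<1$ there is $c>0$ such that for all sufficiently large $N$, some network with $N$ arms and some starting node have the following property. For every $T\ge2N$, every policy with $(1-\delta)N$ bits has regret at least $c\sqrt{NT}$ for some Bernoulli arms.*

**Proof** For (i), let $\rho\in[-1,1]$ be the largest reward per step of any cycle, and send the node set of such a cycle. The cheapest cycle on that node set also earns $\rho$ per step. The player reaches it in as few steps as possible and then follows it. Fewer than $N$ steps lie outside complete laps, so the player earns more than $\rho T-2N$. The edges of any walk split into cycles and one path, so $R^*<\rho T+2N$.

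For (ii), put $q=\lceil8/\delta\rceil$ and $\epsilon=\sqrt{\delta N/T}/(8q)$, so that $q\epsilon\le\frac18$. Place the nodes $0,\dots,N-1$ on a ring, with $s=0$ also written as $N$. The hubs are the multiples of $q$, and a *block* is an interval between consecutive hubs, including both. There is an edge $(u,v)$ of cost $0$ whenever $u<v$ lie in one block. Loops cost $1$. For large $N$, the number $m$ of nodes that are not hubs is at least $(1-\delta/4)N$.

Draw $\sigma\in\{-1,1\}^m$ uniformly. A node $v$ that is not a hub has mean $\frac12+\epsilon\sigma_v$. The hub that ends a block has mean $\frac12-\epsilon k$, where $k$ is the number of nodes in that block with $\sigma_v=1$.

Define the *loss* of a step as $\frac12$ minus its expected reward. A loop has loss at least $\frac12\ge\epsilon$. The other steps across a complete block have total loss $\epsilon$ times the number of mistakes, where a mistake is a skipped node with $\sigma_v=1$ or a visited node with $\sigma_v=-1$. An unfinished block contributes at least $-q\epsilon$. A walk with no mistakes and no loops has loss at most $0$. So the regret is at least the player's expected loss.

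Let $J=\lfloor T/(2N)\rfloor\ge T/(4N)$. For $j\le J$, put $\sigma^j_v=1$ if the player visits $v$ on lap $j$, and $\sigma^j_v=-1$ otherwise. With $d$ denoting Hamming distance,
$$\text{loss}\ \ge\ \epsilon\sum_{j=1}^Jd(\sigma^j,\sigma)-q\epsilon.\tag{3}$$
This is immediate if $J$ laps are completed. Otherwise fewer than $JN\le T/2$ steps move along the ring. Then there are at least $JN$ loops, and (3) holds again.

Fix the random bits of the policy. Let $M$ be the message and $Y\in\{0,1\}^T$ the observed rewards. Together they determine the walk. All means are within $q\epsilon$ of $\frac12$, so $H(M,Y\mid\sigma)\ge T\,h(\frac12+q\epsilon)$. Also $H(M,Y)\le(1-\delta)N+T$. Using $1-h(\frac12+x)\le6x^2$, we get
$$I(\sigma;M,Y)\le(1-\delta)N+6Tq^2\epsilon^2\le(1-\delta)N+\delta N/4.$$
Hence $H(\sigma\mid M,Y)\ge\delta N/2\ge\delta m/2$.

On the other hand, Fano's inequality for each coordinate and the concavity of $h$ give
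$$H(\sigma\mid M,Y)\le m\,h\big(\mathbb E[d(\sigma^j,\sigma)]/m\big).$$
So $\mathbb E[d(\sigma^j,\sigma)]\ge\gamma m$ for every $j$, where $\gamma\in(0,\frac12)$ solves $h(\gamma)=\delta/2$. For large $N$ we have $\gamma m\ge2q$. By (3), the regret averaged over $\sigma$ and the random bits is then at least
$$\frac{\epsilon J\gamma m}2\ \ge\ \frac{3\gamma}{32}\,\epsilon T\ =\ \frac{3\gamma\sqrt\delta}{256\,q}\sqrt{NT}.$$
Some $\sigma$ has at least this regret. ■

## 7 Ideas

*Lower-order terms:* We have not optimized the exponent $8$. Can the factor $2^{O(\log^8N)}$ in Corollary 2 be replaced by a polynomial in $N$?

*Between the thresholds:* On general networks, regret $4N$ can be guaranteed with one bit per arm, while regret $o(N)$ takes one trit per arm. How many bits are needed for regret $cN$, as a function of $c$?

*No costs and no loops:* The round trip uses asymmetric costs, and the bound $\frac13\log3$ uses self-loops. What is the constant for cost-free directed graphs in which loops may be absent?
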